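\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathrm{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hP}{\hat{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Optimal Temperature of Independent Logit-Q Dynamics in Stochastic Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which temperature makes episodic logit-Q dynamics most accurate when $n$ agents revise independently with probability $\omega$ and value each state by its most frequently played action profile. The answer is that the temperature $\tau$ should be high and should grow linearly with $n$. For rewards in $[0,1]$, discount factor $\gamma$, and $\tau\geq\Delta:=1/(1-\gamma)$, we show that the worst-case asymptotic error of the Q-function estimates is $\gamma\Delta\min\{1,\Delta n\omega(1+n\Delta/\tau)\}$ up to universal constants, and that no lower temperature does better. Hence, a revision probability of order $1/n$ suffices for a given accuracy when $\tau\geq n\Delta$, whereas it must be $O(1/n^2)$ at any fixed temperature. The upper bound does not depend on the numbers of states and actions. We also determine the low-temperature error for small $\omega$ up to a logarithmic factor. The key challenge is to control an unknown stationary distribution at every single profile. We address it through a maximum principle for the Poisson equation of log-linear learning.
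\end{abstract}

\section{INTRODUCTION}

Stochastic games (SGs), which go back to Shapley \cite{Shapley}, model agents who jointly control a Markov chain. When the agents share their rewards, the SG is called a stochastic team, and the goal of learning is to reach the best equilibrium. For a repeated game, log-linear learning achieves this at low temperature if the agents revise one at a time \cite{Blume}. Taking turns requires coordination, so it is natural to let each agent revise independently with some probability $\omega$. Simultaneous revisions can then change which equilibrium gets selected \cite{AFN}. The standard remedy makes $\omega$ exponentially small in the inverse temperature \cite{MS}.

Unlu and Sayin extended both forms of log-linear learning to stochastic teams through their \textit{episodic logit-Q dynamics} \cite{US}. In one of their schemes, the \textit{frequent value update}, the agents value a state by the action profile played there most often during the last episode. The mode of a Gibbs distribution is the same at all temperatures. Hence, this scheme is exact at \textit{every} temperature if the agents take turns. The temperature thereby becomes a free parameter, and we can ask which value of it best protects the agents against simultaneous revisions.

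In this paper, we answer this question with matching upper and lower bounds. For a fixed discount factor and temperatures $\tau$ above the range of the Q-functions, the worst-case error with $n$ agents is of order $\min\{1,n\omega+n^2\omega/\tau\}$. No temperature removes the term $n\omega$. The other term drops to that level only when $\tau$ is of order $n$. At low temperatures, the sensitivity to $\omega$ grows exponentially, and we find the exact exponent. We also identify the function that the most frequent profile maximizes as $\tau\to\infty$. It yields an error bound free of $n$ for teams whose interactions have bounded order.

There are two main challenges: $i)$ no useful \textit{closed form} is known for the stationary distribution of independent log-linear learning, and $ii)$ its mode depends on probabilities that can be \textit{exponentially small} in $n$. A bound in total variation therefore loses a factor of the number of action profiles. We need a bound on the relative error at every profile.

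The key step is a sup-norm estimate for the Poisson equation of classical log-linear learning. It is linear in $n$, free of the numbers of actions, and only logarithmic in the inverse temperature, although the mixing time can be exponential in it. For the lower bounds, we construct teams whose stationary distribution obeys a triangular recursion as the action sets grow. In these teams, distortions of order $n\omega$ accumulate over $n$ layers of profiles, which explains the term $n^2\omega$.

A few studies are close to ours. In \cite{US}, the authors bound the same error through a coupling argument. Their bound grows with the number of action profiles and diverges as $\tau\to\infty$. In \cite{DUS}, the authors obtain error terms vanishing with $\omega$ for a version without episodes. We are not aware of earlier lower bounds for either version. Notably, the idea of keeping a parallel sampler hot and reading an optimizer off its mode appears in \cite{Handa}. There, the authors give a sufficient condition for a reversible cellular automaton to approximately preserve the energy ordering of an Ising model. Their proof uses an explicit stationary distribution, which is available for pairwise interactions, see also \cite{DSS,Auletta}. In contrast, we allow arbitrary payoffs and action sets, and our conditions are also necessary. Lastly, \cite{DeSa,DDJ} bound the bias of asynchronous Gibbs sampling under Dobrushin's condition. They address marginals and Lipschitz or polynomial statistics, which do not determine the mode.

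The paper is organized as follows. Sections \ref{sec:model} and \ref{sec:dynamics} recall the model and the dynamics. We state the results in Section \ref{sec:result} and prove them in Section \ref{sec:proof}. Section \ref{sec:example} evaluates two examples, and Section \ref{sec:conclusion} concludes. Two appendices contain the proofs of technical lemmas.

\section{IDENTICAL INTEREST STOCHASTIC GAMES}\label{sec:model}

An $n$-agent team $\langle S,A,r,p\rangle$ has a finite state set $S$, a finite set of action profiles $A=\prod_{i=1}^nA^i$, a common reward $r:S\times A\to[0,1]$, and transition probabilities $p(s'|s,a)$. As in \cite{US}, we call it \textit{irreducible} if $\underline{p}:=\min p(s'|s,a)>0$. Rewards are discounted by $\gamma\in(0,1)$, and we set $\Delta:=1/(1-\gamma)$. The Q-function of an efficient equilibrium is the unique solution of
\[
Q_*(s,a)=r(s,a)+\gamma\sum\nolimits_{s'}p(s'|s,a)\max_{a'}Q_*(s',a').
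\]

We write $\|\cdot\|$ for the sup norm and the operator norm it induces, and $\osc g:=\max g-\min g$. The letters $c,C$ denote positive universal constants that may change between lines, and $X\asymp Y$ means $cY\leq X\leq CY$. For functions on $A$, let $\E_i$ be the uniform average over $a^i$ and $\E$ the uniform average over $A$. We set
\[
\nabla_i:=I-\E_i,\qquad \nabla_J:=\prod\nolimits_{i\in J}\nabla_i,\qquad N:=\sum\nolimits_{i}\nabla_i .
\]
The $\nabla_i$ are commuting projections. Hence, every $\Phi:A\to\mathbb{R}$ has a unique (Hoeffding) decomposition $\Phi=\sum_{k=0}^n\Phi_k$ with $N\Phi_k=k\Phi_k$. We say that $\Phi$ has \textit{order at most $d$} if it is a sum of functions of at most $d$ agents each, or equivalently, if $\Phi_k=0$ for $k>d$.

\section{EPISODIC INDEPENDENT LOGIT-Q LEARNING}\label{sec:dynamics}

We study \cite[Algorithm 2]{US} with the frequent value update. Given a stage game with common payoff $\Phi:A\to[0,\Delta]$, the logit response of agent $i$ at temperature $\tau>0$ is
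\[
\sigma^i(b^i|a^{-i})\propto\exp\big(\Phi(b^i,a^{-i})/\tau\big).
\]
Each agent independently draws from this response with probability $\omega$ and repeats its action with probability $\rho:=1-\omega$. The profiles therefore evolve according to
\begin{equation}\label{eq:kernel}
\hP(a,b)=\prod\nolimits_{i=1}^n\big(\rho\,\ind{b^i=a^i}+\omega\,\sigma^i(b^i|a^{-i})\big).
\end{equation}
We denote the stationary distribution of $\hP$ by $\hmu$. If the agents took turns, the stationary distribution would be $\mu\propto e^{\Phi/\tau}$.

Time is divided into episodes $t=1,2,\ldots$ of lengths $L_{(t)}$, and $Q_{(1)}=r$. Whenever state $s$ is visited in episode $t$, the agents make one step of \eqref{eq:kernel} with $\Phi=Q_{(t)}(s,\cdot)$, starting from the profile last played at $s$. The very first play at each state is arbitrary. Let $\eta_{(t)}(s,\cdot)$ be the empirical distribution of the profiles played at $s$ in episode $t$, taken as uniform if $s$ is not visited. At the end of the episode, the agents set $A_{(t)}(s):=\argmax_a\eta_{(t)}(s,a)$ and
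\[
v_{(t)}(s)=\frac{1}{|A_{(t)}(s)|}\sum_{a\in A_{(t)}(s)}Q_{(t)}(s,a),\qquad
Q_{(t+1)}(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)v_{(t)}(s').
\]
All estimates stay in $[0,\Delta]$. We fix episode lengths with $L_{(t)}/\log t\to\infty$. This is slightly stronger than the condition $L_{(t)}\to\infty$ in \cite{US} and includes the choice $L_{(t)}\propto t^2$ made there.

\section{MAIN RESULTS}\label{sec:result}

We define the \textit{worst-case error} $\err=\err(n,\gamma,\tau,\omega)$ as the smallest number such that
\[
\limsup_{t\to\infty}\|Q_{(t)}-Q_*\|\leq\err\quad\text{with probability }1
\]
in every irreducible $n$-agent team with discount factor $\gamma$, whatever its numbers of states and actions. Trivially, $\err\leq\gamma\Delta$. Throughout, we assume $n\geq3$ and $0<\omega\leq1/2$, and we set
\[
\beta:=\Delta/\tau,\qquad\Lambda:=\log(3+2\beta).
\]
The following theorem identifies the best temperatures.

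\begin{theorem}\label{thm:hot}
The worst-case error satisfies the following.
\begin{itemize}
\item[$(i)$] If $\tau\geq\Delta$, then we have
\[
\err\asymp\gamma\Delta\min\Big\{1,\ \Delta n\omega\Big(1+\frac{n\Delta}{\tau}\Big)\Big\}.
\]
\item[$(ii)$] If $\tau\leq\Delta$, then we have $\err\geq c\,\gamma\Delta\min\{1,\Delta n^2\omega\}$.
\end{itemize}
In particular, $\inf_{\tau>0}\err\asymp\gamma\Delta\min\{1,\Delta n\omega\}$, and every $\tau\geq n\Delta$ attains this order.
\end{theorem}

Suppose that we require $\err\leq\epsilon\gamma\Delta$ for a small $\epsilon$. For $\tau\geq n\Delta$, the largest admissible $\omega$ is of order $\epsilon/(\Delta n)$, so the expected number of revisions per stage does not decay with $n$. For $\tau\leq\Delta$, it is at most of order $\epsilon/(\Delta n^2)$. The next theorem shows how much further cooling costs.

\begin{theorem}\label{thm:cold}
If $\tau\leq\Delta$ and $n^2\omega\,e^{2\Delta/\tau}\leq c/(\Delta\Lambda)$, then we have
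\[
c\ \leq\ \frac{\err}{\gamma\Delta\,\tau\,n^2\omega\,e^{2\Delta/\tau}}\ \leq\ C\Lambda .
\]
\end{theorem}

To describe what the agents optimize at high temperature, let
\[
q_{k,j}:=\binom{k}{j}\frac{\omega^j\rho^{k-j}}{1-\rho^k},\qquad 1\leq j\leq k.
\]
This is the probability that exactly $j$ out of $k$ agents revise, given that at least one of them does.

\begin{theorem}\label{thm:limit}
Fix an irreducible team and $\omega$.
\begin{itemize}
\item[$(i)$] As $\tau\to\infty$, uniformly over $\Phi:A\to[0,\Delta]$, we have
\[
\tau\log(|A|\hmu)\ \to\ \Psi:=\sum\nolimits_{k=1}^nq_{k,1}\Phi_k .
\]
\item[$(ii)$] If all the functions $r(s,\cdot)$ and $p(s'|s,\cdot)$ have order at most $d\geq1$, then for every sufficiently large $\tau$, we have $\limsup_{t}\|Q_{(t)}-Q_*\|\leq C\gamma\Delta^2d^2\omega$ with probability $1$.
\end{itemize}
\end{theorem}

Thus, each $k$-agent interaction is discounted by the probability that the latest revision among those agents was made by one agent alone.

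These results concern what the agents learn, since their play at high temperature is close to uniform. They also rely on the frequent value update. For the average value update of \cite{US}, the worst-case error is $\gamma\Delta$ at every $(\tau,\omega)$. To see this, apply \eqref{eq:crude} below to a one-state team with a single rewarding profile and let $|A|\to\infty$.

\section{PROOFS OF THEOREMS \ref{thm:hot}, \ref{thm:cold} \& \ref{thm:limit}}\label{sec:proof}

The proofs rest on the observation that a mode of $\hmu$ loses at most $\tau\osc\log(\hmu/\mu)$ in the stage game. We first reduce the upper bounds to this quantity and estimate it. Then, we construct teams in which a comparable loss recurs in every episode.

\subsection{Reduction to a stage game}

We have $e^{-\beta}\leq|A^i|\sigma^i\leq e^{\beta}$. Condition on the revision times during $l$ steps of $\hP$. With probability at least $1-n\rho^l$, every agent revises. In that case, the final profile is $b$ exactly when each agent $i$ picks $b^i$ at its last revision, which has probability between $e^{-n\beta}/|A|$ and $e^{n\beta}/|A|$. This gives the first bound below and, as $l\to\infty$, the second:
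\begin{equation}\label{eq:crude}
|A|\hP^l(a,b)\geq(1-n\rho^l)e^{-n\beta},\qquad e^{-n\beta}\leq|A|\hmu\leq e^{n\beta}.
\end{equation}
Let $\hmu_{(t)}(s,\cdot)$ be the stationary distribution for $\Phi=Q_{(t)}(s,\cdot)$. We prove the following lemma in Appendix \ref{app:sampling}.

\begin{lemma}\label{lem:sampling}
Let $T:=2e^{n\beta}\lceil\log(2n)/\omega\rceil$. For $t\geq2$ and $\zeta\in(0,1]$, we have
\[
\Pr\big(\|\eta_{(t)}-\hmu_{(t)}\|>\zeta\big)\leq3|S||A|L_{(t)}\exp\Big(-\frac{\underline{p}\,L_{(t)}\zeta^2}{64T^2}\Big).
\]
Hence, $\|\eta_{(t)}-\hmu_{(t)}\|\to0$ with probability $1$ by the Borel--Cantelli lemma.
\end{lemma}

Suppose that $\tau\osc\log(\hmu/\mu)\leq B$ for all stage games that can occur. If $\|\eta_{(t)}-\hmu_{(t)}\|\leq\zeta\leq1/(4|A|)$, then each $a\in A_{(t)}(s)$ satisfies $\hmu_{(t)}(s,a)\geq(1-2|A|\zeta)\max_b\hmu_{(t)}(s,b)$. Since $\tau\log\mu-\Phi$ is constant, we obtain
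\begin{equation}\label{eq:tracking}
0\leq\max_aQ_{(t)}(s,a)-v_{(t)}(s)\leq B+4\tau|A|\zeta .
\end{equation}
As in \cite{US}, the contraction of the Bellman operator gives $\|Q_{(t+1)}-Q_*\|\leq\gamma\|Q_{(t)}-Q_*\|+\gamma(B+4\tau|A|\zeta)$. By Lemma \ref{lem:sampling},
\begin{equation}\label{eq:reduction}
\limsup_{t\to\infty}\|Q_{(t)}-Q_*\|\leq\gamma\Delta B\quad\text{with probability }1.
\end{equation}
Note that $T=O(\log(n)/\omega)$ at $\tau=n\Delta$. At that temperature, episodes of length polynomial in $n,|A|,\Delta,1/\omega,1/\underline{p}$, and $1/\epsilon$ already make the last term in \eqref{eq:tracking} smaller than $\epsilon$ with high probability.

\subsection{Upper bounds}

Fix a stage game. Let $w:=e^{(\Phi-\min\Phi)/\tau}$, which takes values in $[1,e^\beta]$, and let $\theta:=e^\beta-1$. Define
\[
\pi_i:=w/\E_iw,\qquad K_ih:=\E_i(\pi_ih),\qquad\mathcal{L}h:=\sum\nolimits_iw\,(h-K_ih).
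\]
Then, $\sigma^i(a^i|a^{-i})=\pi_i(a)/|A^i|$, $\E_i\pi_i=1$, and $|\pi_i-1|\leq\theta$. Up to sign and the weight $w$, the operator $\mathcal{L}$ generates classical log-linear learning. The following lemma is our main tool, and we prove it in Appendix \ref{app:poisson}.

\begin{lemma}\label{lem:poisson}
Suppose that $\mathcal{L}h=\sum_{i=1}^nF_i$, where $\E_iF_i=0$ and $\|F_i\|\leq\delta$ for each $i$. Then, $\|h-\E h\|\leq8\Lambda n\delta$.
\end{lemma}

It yields a pointwise comparison between independent and classical log-linear learning.

\begin{lemma}\label{lem:ratio}
Let $\kappa:=n\omega\big(1+n(e^{2\beta}-1)\big)$. If $\Lambda\kappa\leq1/224$, then
\[
\osc\log(\hmu/\mu)\leq336\,\Lambda\,n\omega\,\theta(1+n\theta).
\]
\end{lemma}

\begin{IEEEproof}
Let $h$ be the multiple of $\hmu/w$ with $\max h+\min h=2$. Write $h=1+g$, so that $\|g\|=\osc(h)/2$. For $J\subseteq[n]$, define
\[
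(D_Jf)(b):=\sum_{a}f(a)\prod_{i\in J}\big(\sigma^i(b^i|a^{-i})-\ind{b^i=a^i}\big)\prod_{i\notin J}\ind{b^i=a^i}.
\]
Summing over $b^i$ shows that $\E_iD_Jf=0$ for $i\in J$. Moreover, $D_{\{i\}}(wh)=w(K_ih-h)$. Expanding \eqref{eq:kernel} in powers of $\omega$, we can write the stationarity of $wh$ as
\begin{equation}\label{eq:stationary}
\mathcal{L}h=\sum\nolimits_{|J|\geq2}\omega^{|J|-1}D_J(wh).
\end{equation}

\textit{Step 1: the leading part of $D_J$.} Let $j=|J|\geq2$. Split the factor of each $i\in J$ as
\[
\Big(\frac1{|A^i|}-\ind{b^i=a^i}\Big)+\frac{\pi_i(b^i,a^{-i})-1}{|A^i|}.
\]
This gives $D_J=\sum_{V\subseteq J}D_{J,V}$, where $V$ is the set of agents for which we pick the second term. We have $D_{J,\emptyset}=(-1)^j\nabla_J$. For $i\in V$, we use the identity
\[
w(a)\big(\pi_i(b^i,a^{-i})-1\big)=\pi_i(a)\,(\nabla_iw)(b^i,a^{-i}).
\]
If $V=\{i\}$, then averaging it over $a^i$ gives $D_{J,\{i\}}w=(-1)^{j-1}\nabla_Jw$. For any $V\neq\emptyset$, apply the identity to one $i\in V$, and bound $|\nabla_iw|$ and the remaining $|\pi_l-1|$ by $\theta$. The average of $\pi_i$ over $a^i$ is $1$, and the factor of each $l\in J\setminus V$ has absolute sum at most $2$ over $a^l$. Hence,
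\[
\|D_{J,V}(wf)\|\leq2^{j-|V|}\theta^{|V|}\|f\|\quad\text{for all }f.
\]
We apply this bound with $f=1$ for $|V|\geq2$ and with $f=g$ for $|V|\geq1$. We also have $\|\nabla_J((w-1)g)\|\leq2^j\theta\|g\|$. Altogether,
\begin{align}
D_J(wh)&=(-1)^j\nabla_J\big(g-(j-1)(w-1)\big)+R_J,\label{eq:DJ}\\
\|R_J\|&\leq\tbinom j2\theta^2(2+\theta)^{j-2}+2j\theta(2+\theta)^{j-1}\|g\|,\label{eq:RJ}
\end{align}
and \eqref{eq:DJ} shows that $\E_iR_J=0$ for $i\in J$.

\textit{Step 2: removing the leading part.} Since the $\nabla_i$ are commuting projections, $\sum_{|J|=j}\nabla_J=N(N-1)\cdots(N-j+1)/j!$. Therefore, the leading terms in \eqref{eq:stationary} add up to $N\psi$, where
\[
\psi:=\sum_{j=2}^n\frac{(-1)^j\omega^{j-1}}{j!}(N-1)\cdots(N-j+1)\big(g-(j-1)(w-1)\big).
\]
Let $x:=n\omega(2+\theta)$. Since $e^{2\beta}-1=\theta(2+\theta)$, we have $2n\omega\leq x\leq2\kappa\leq1/2$. Using $\|N-l\|\leq2n$ for $0\leq l\leq n$, we get
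\begin{equation}\label{eq:psi}
\|\psi\|\leq(\theta+\|g\|)\sum_{j\geq2}\frac{(j-1)(2n\omega)^{j-1}}{j!}\leq2n\omega(\theta+\|g\|).
\end{equation}
Now, $\mathcal{L}(h-\psi)=\sum_iF_i$ with
\[
F_i:=\big[\nabla_i\psi-w(\psi-K_i\psi)\big]+\sum_{J\ni i,\ |J|\geq2}\frac{\omega^{|J|-1}}{|J|}R_J,
\]
and $\E_iF_i=0$. The bracket equals $\E_i((\pi_i-1)\psi)-(w-1)(\psi-K_i\psi)$, so its norm is at most $3\theta\|\psi\|$. At most $n^{j-1}/(j-1)!$ sets of size $j$ contain $i$. By \eqref{eq:RJ}, the sum in $F_i$ thus has norm at most
\[
\tfrac12n\omega\theta^2e^x+2\theta(e^x-1)\|g\|\leq n\omega\theta^2+4\theta x\|g\|.
\]
Hence, $\|F_i\|\leq\delta:=7n\omega\theta^2+7\theta x\|g\|$.

\textit{Step 3: closing the estimate.} Lemma \ref{lem:poisson} and \eqref{eq:psi} give
\[
\|g\|\leq\|\psi\|+8\Lambda n\delta\leq56\Lambda n\omega\theta(1+n\theta)+56\Lambda\kappa\|g\|.
\]
Therefore, $\|g\|\leq112\Lambda n\omega\theta(1+n\theta)\leq112\Lambda\kappa\leq1/2$. Finally, $\osc\log h=\log\frac{1+\|g\|}{1-\|g\|}\leq3\|g\|$.
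\end{IEEEproof}

If $\beta\leq1$, then $\Lambda\asymp1$, $\tau\theta\asymp\Delta$, and $\kappa\asymp n\omega(1+n\beta)$. When $\Lambda\kappa\leq1/224$, Lemma \ref{lem:ratio} lets us take $B=C\Delta n\omega(1+n\beta)$ in \eqref{eq:reduction}. Otherwise, $\Delta n\omega(1+n\beta)\geq c$. Together with $\err\leq\gamma\Delta$, this proves the upper bound in Theorem \ref{thm:hot}. The upper bound in Theorem \ref{thm:cold} follows in the same way from $n\omega\theta(1+n\theta)\leq\kappa\leq n^2\omega e^{2\beta}$.

\subsection{Lower bounds}

Let $A^i=\{1,\ldots,m\}$ and call the actions $3,\ldots,m$ \textit{generic}. Let $k(a)$ be the number of agents playing action $1$. Set $a_\circ:=(1,\ldots,1)$ and $a_*:=(2,\ldots,2)$. Given $y,\alpha>0$ and bits $\xi_0,\ldots,\xi_n$ with $\xi_0=0$ and $\xi_n=1$, consider the stage game
\begin{equation}\label{eq:game}
\Phi(a_*)=\tau(y+\alpha),\qquad\Phi(a)=\tau y\,\xi_{k(a)}\quad\text{for }a\neq a_*.
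\end{equation}
Its unique maximizer is $a_*$. The next lemma shows that $a_\circ$ can nevertheless be played more often.

\begin{lemma}\label{lem:lower}
Suppose that $(n-1)\omega\leq1$, $y_0>0$, and
\[
0<e^{\alpha}-1\leq G_n(y_0):=\frac{n\omega(1-e^{-y_0})+n^2\omega(e^{y_0}-1)^2}{2000}.
\]
Then, there exist $m$ and $\xi$ such that $\hmu(a_\circ)-\hmu(a_*)$ is positive and bounded away from zero over $y\in[y_0,3y_0/2]$.
\end{lemma}

\begin{IEEEproof}
\textit{Step 1: the limit $m\to\infty$.} The density $f=|A|\hmu$ satisfies
\[
f(b)=\sum_{J\subseteq[n]}\omega^{|J|}\rho^{n-|J|}\,\frac1{m^{|J|}}\sum_{a:\,a^{-J}=b^{-J}}f(a)\prod_{i\in J}\frac{w(b^i,a^{-i})}{(\E_iw)(a)}.
\]
By symmetry, $f(b)$ depends only on the numbers of ones and twos in $b$. By \eqref{eq:crude} with $y+\alpha$ in place of $\beta$, it is bounded uniformly in $m$. Take any sequence $m\to\infty$ along which $y$ and these finitely many values converge. Let $f_k$ be the limit at profiles with $k$ ones and $n-k$ generic actions, and let $w_k:=e^{y\xi_k}$. Since $\E f=1$, we have $f_0=1$.

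In the limit, only generic actions contribute to the inner average and to $\E_iw$. Suppose that $J$ contains $j$ of the $k$ agents playing $1$ in $b$. Each of them contributes the factor $w_{k-j+1}/w_{k-j}$, and the other members of $J$ contribute $1$. Moving the terms with $j=0$ to the left-hand side, we obtain
\begin{equation}\label{eq:recursion}
f_k=\sum\nolimits_{j=1}^kq_{k,j}\,f_{k-j}\,(w_{k-j+1}/w_{k-j})^j .
\end{equation}
The same recursion holds for profiles with twos and generic actions, with the weights $1,\ldots,1,e^{y+\alpha}$. Writing $\bar q:=1-q_{n,1}$, we conclude that
\begin{equation}\label{eq:limits}
f(a_\circ)\to f_n,\qquad f(a_*)\to f_*:=(1-\bar q)e^{y+\alpha}+\bar q .
\end{equation}
The limits are determined by $y$ and continuous in it, so the convergence is uniform on $[y_0,3y_0/2]$. It remains to choose $\xi$ such that $f_n>f_*$ on this interval.

\textit{Step 2: a path representation.} Consider a random path that starts at level $n$, jumps from $k$ to $k-j$ with probability $q_{k,j}$, and stops at $0$. Call a jump \textit{long} if $j\geq2$. By \eqref{eq:recursion}, $H(y):=e^{-y}f_n$ is the expectation of $e^{yX}$, where
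\[
X:=\sum_{\text{long jumps }l+j\to l}\big(j\xi_{l+1}-(j-1)\xi_l-\xi_{l+j}\big).
\]
Let $M$ be the number of long jumps starting below $n$, and let $\bar M$ be its mean. Since $1/q_{k,1}=\frac1k\sum_{l=0}^{k-1}\rho^{-l}\geq1+(k-1)\omega/2$, a jump from $k$ is long with probability at least $(k-1)\omega/3$. Moreover, $q_{k+j,j+i}\leq\binom ki(\omega/\rho)^iq_{k+j,j}$. Hence, a jump from above $k$ that lands at or below $k$ lands exactly at $k$ with probability at least $(1+\omega/\rho)^{-k}=\rho^k$. Each level $k<n$ is thus visited with probability at least $\rho^k\geq4^{-k\omega}\geq1/4$. Since $n\geq3$, we obtain
\begin{equation}\label{eq:counts}
\bar q\geq\frac{2n\omega}9,\qquad\bar M\geq\sum_{k=2}^{n-1}\frac{(k-1)\omega}{12}\geq\frac{n^2\omega}{108}.
\end{equation}

\textit{Step 3: random bits.} Fix a path. The coefficients in $X$ sum to zero, so we can write $X=\sum_k\chi_k(\xi_k-\frac12)$. Visited levels receive only negative contributions to $\chi_k$, and each skipped level receives at most one contribution. Let $\xi_1,\ldots,\xi_{n-1}$ be independent fair bits. Since $\xi_0=0$ and $\chi_0\leq0$, the mean of $e^{yX}$ over the bits is at least
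\[
e^{\chi_ny/2}\prod\nolimits_{k=0}^{n-1}\cosh(\chi_ky/2).
\]
We use $\cosh(u+u')\geq\cosh u\cosh u'$ for $u,u'\geq0$ to separate the jumps. A long jump from $n$ contributes a factor of at least $e^{-y/2}\cosh(y/2)=1-(1-e^{-y})/2\geq1/2$. Every other long jump contributes at least
\[
\cosh y\,\cosh^2(y/2)=1+\tfrac12(\cosh y-1)(\cosh y+2)\geq1+(e^y-1)^2/8 .
\]
The mean over the bits is therefore at least $1-\ind{\text{first jump long}}(1-e^{-y})/2+M(e^y-1)^2/16$. Averaging over paths at $y=y_0$, we find a choice of $\xi$ with
\[
H(y_0)-1\geq-\tfrac12\bar q(1-e^{-y_0})+\tfrac1{16}\bar M(e^{y_0}-1)^2 .
\]
For this $\xi$, the function $H$ is convex with $H(0)=1$, so $H(y)-1\geq(y/y_0)(H(y_0)-1)$ for $y\geq y_0$. Also, $e^{-y}f_*\leq e^\alpha-\bar q(1-e^{-y_0})$ for such $y$. On $[y_0,3y_0/2]$, we thus have
\[
e^{-y}(f_n-f_*)\geq\tfrac14\bar q(1-e^{-y_0})+\tfrac1{16}\bar M(e^{y_0}-1)^2-(e^\alpha-1),
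\]
which is positive by \eqref{eq:counts}.
\end{IEEEproof}

Next, we embed \eqref{eq:game} in a team. Let $n':=\min\{n,1+\lfloor1/\omega\rfloor\}\geq3$, and give all but $n'$ agents a single action. We claim that
\begin{equation}\label{eq:claim}
\err\geq\frac{\gamma\Delta\epsilon}2\quad\text{whenever}\quad\frac{2\beta}3\leq y_0<\beta,\quad0<\epsilon\leq\frac{\beta-y_0}{2\beta},\quad e^{\epsilon/\tau}-1\leq G_{n'}(y_0).
\end{equation}

Take $m$ and $\xi$ from Lemma \ref{lem:lower} for $n'$ agents and $\alpha=\epsilon/\tau$. Call $a$ \textit{good} if $a=a_*$ or $\xi_{k(a)}=1$. The team has two states $s_0$ and $s_1$. At $s_1$, the profile $a_*$ earns $1$ and the other good profiles earn $1-\epsilon$. All other rewards are zero. The next state is $s_1$ with probability $1-\nu$ after a good profile at $s_1$, and with probability $\nu$ in all other cases. Set $\gamma':=\gamma(1-2\nu)$ and $\Delta':=1/(1-\gamma')$, and take $\nu\in(0,1/2)$ so small that $\Delta'(1-\epsilon)\geq\tau y_0$.

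The function $Q_{(t)}(s_0,\cdot)$ is constant and equals $v_{(t)}(s_0)$. Let $z_t:=Q_{(t)}(s_1,a_*)-Q_{(t)}(s_0,a_*)$. Then, $Q_{(t)}(s_1,\cdot)-v_{(t)}(s_0)$ equals $z_t$ at $a_*$, $z_t-\epsilon$ at the other good profiles, and $0$ elsewhere. This is the game \eqref{eq:game} with $y=(z_t-\epsilon)/\tau$. Furthermore,
\[
z_1=1,\qquad z_{t+1}=1+\gamma'\big(v_{(t)}(s_1)-v_{(t)}(s_0)\big)\in[1,\Delta'].
\]
The corresponding difference for $Q_*$ is $\Delta'$. Hence, $\|Q_{(t)}-Q_*\|\geq(\Delta'-z_t)/2$.

Suppose that $\limsup_t(\Delta'-z_t)<\gamma'\Delta'\epsilon$. Then, eventually $z_t-\epsilon\geq\Delta'(1-\epsilon)$, so $y\in[y_0,\beta]\subseteq[y_0,3y_0/2]$. By Lemmas \ref{lem:sampling} and \ref{lem:lower}, outside a null event, $a_*\notin A_{(t)}(s_1)$ for all large $t$. For such $t$, we have $v_{(t)}(s_1)-v_{(t)}(s_0)\leq z_t-\epsilon$, and therefore
\[
\Delta'-z_{t+1}\geq\gamma'(\Delta'-z_t+\epsilon).
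\]
This gives $\liminf_t(\Delta'-z_t)\geq\gamma'\Delta'\epsilon$, a contradiction. Hence, $\err\geq\gamma'\Delta'\epsilon/2$, and letting $\nu\to0$ proves \eqref{eq:claim}. We now make two choices of the parameters.

\begin{itemize}
\item[$(i)$] For Theorem \ref{thm:hot}, take $y_0=2\beta/3$. Considering $\beta\leq1$ and $\beta\geq1$ separately, we get
\[
G_{n'}(y_0)\geq c\,(e^\beta-1)\,n'\omega\big(1+n'\min\{1,\beta\}\big).
\]
By convexity, $e^{\epsilon/\tau}-1\leq(\epsilon/\Delta)(e^\beta-1)$ for $\epsilon\leq1$. Thus, \eqref{eq:claim} applies with
\[
\epsilon=\min\big\{1/6,\ c\Delta n'\omega(1+n'\min\{1,\beta\})\big\}.
\]
If $n'<n$, then $n'\omega\geq1$, and this $\epsilon$ is at least a universal constant. In either case, both lower bounds in Theorem \ref{thm:hot} follow.
\item[$(ii)$] For Theorem \ref{thm:cold}, the hypothesis gives $\beta\geq1$ and $n'=n$. Take $y_0=\beta-1/3$, so that $G_n(y_0)\geq c\,n^2\omega e^{2\beta}$. Let $\epsilon$ be a small universal multiple of $\tau n^2\omega e^{2\beta}$. The hypothesis ensures that $\epsilon\leq1/(6\beta)$, and then $e^{\epsilon/\tau}-1\leq2\epsilon/\tau\leq G_n(y_0)$. Hence, \eqref{eq:claim} gives the lower bound.
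\end{itemize}
This completes the proofs of Theorems \ref{thm:hot} and \ref{thm:cold}.

\subsection{The high-temperature limit}

In this subsection, the $O(\cdot)$ terms may depend on the team and $\omega$, but not on $\Phi$. We have $\pi_i=1+\nabla_i\Phi/\tau+O(\tau^{-2})$. Acting on densities with respect to the uniform distribution, $\hP$ therefore equals $\prod_i(I-\omega\nabla_i)+O(1/\tau)=\rho^N+O(1/\tau)$. It maps the density $1$ to
\[
1+\frac\omega\tau\sum_i\prod_{l\neq i}(I-\omega\nabla_l)\nabla_i\Phi+O(\tau^{-2})=1+\frac\omega\tau N\rho^{N-1}\Phi+O(\tau^{-2}).
\]
By \eqref{eq:crude}, $f=|A|\hmu$ satisfies $f-1=O(1/\tau)$. Stationarity thus gives
\[
(I-\rho^N)\,\tau(f-1)=\omega N\rho^{N-1}\Phi+O(1/\tau).
\]
Since $\E(f-1)=0$, solving on each eigenspace of $N$ yields $\tau(f-1)=\Psi+O(1/\tau)$. This proves Theorem \ref{thm:limit}-$(i)$. A related expansion for one-at-a-time revision in games without a potential appears in \cite{Lin}.

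For part $(ii)$, we may assume $d^2\omega\leq c$, since otherwise the bound $\gamma\Delta$ suffices. Every stage game $\Phi$ has order at most $d$, and so does $\Psi$. We use a standard argument from \cite{EI}. If $g$ has order at most $d$, then
\[
z\mapsto\sum\nolimits_kz^kg_k(a)=\Big(\prod\nolimits_i\big(zI+(1-z)\E_i\big)g\Big)(a)
\]
is a polynomial of degree at most $d$ bounded by $\|g\|$ on $[0,1]$. Markov's polynomial inequality bounds its derivative at $1$ by $2d^2\|g\|$. Hence, $\|N-l\|\leq3d^2$ on such functions for $0\leq l\leq d$. Expanding $1/q_{k,1}=((1+\omega/\rho)^k-1)/(k\omega/\rho)$ gives
\[
\Phi-\E\Phi-\Psi=\sum_{j=2}^d\frac{(\omega/\rho)^{j-1}}{j!}(N-1)\cdots(N-j+1)\Psi .
\]
The right-hand side has norm at most $Cd^2\omega\|\Psi\|\leq\|\Psi\|/2$. Therefore, $\|\Psi\|\leq2\Delta$ and $\osc(\Psi-\Phi)\leq C\Delta d^2\omega$. By part $(i)$, we can take $B=C\Delta d^2\omega$ in \eqref{eq:reduction} for all large $\tau$. This completes the proof.

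\section{NUMERICAL EXAMPLES}\label{sec:example}

We illustrate the two terms in Theorem \ref{thm:hot} with the game \eqref{eq:game} for $y=1/\tau$, $n=2l+1$, and $m\to\infty$. The profile $a_*$ earns $1+\epsilon$. In the \textit{coverage} game, any other profile earns $1$ if some agent plays action $1$. In the \textit{parity} game, it earns $1$ if an odd number of agents do so. We have $q_{k,2}=(k-1)\omega/2+O(\omega^2)$. By \eqref{eq:recursion} and \eqref{eq:limits}, $a_\circ$ is more frequent than $a_*$ exactly when $\epsilon$ is below a threshold $\omega W+O(\omega^2)$, where
\[
W_{\mathrm{cov}}=\frac\tau2\big(e^{y}-1+2l(1-e^{-y})\big),\qquad W_{\mathrm{par}}=\frac\tau2\big(4l^2\sinh^2y+l(1-e^{-y})^2\big).
\]
Evaluating these formulas for $n=101$ gives the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$\tau$&$0.5$&$1$&$10$&$100$&$1000$\\\hline
$W_{\mathrm{cov}}$&$23.2$&$32.5$&$48.1$&$50.3$&$50.5$\\
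$W_{\mathrm{par}}$&$3.29\times10^4$&$6.92\times10^3$&$504$&$50.2$&$5.02$
\end{tabular}
\end{center}
Heating removes the large loss in the parity game, while $W_{\mathrm{cov}}$ levels off at $n/2$. The two cross near $\tau=n$, in line with Theorem \ref{thm:hot}.

\section{CONCLUSIONS}\label{sec:conclusion}

We have determined, up to universal constants, the smallest worst-case error that independent logit-Q dynamics with the frequent value update can attain at a given revision probability. It is attained at temperatures that grow linearly with the number of agents. Since logit responses depend only on the potential, the pointwise estimate in Lemma \ref{lem:ratio} also holds in every finite potential game whose potential has oscillation at most $\Delta$. We leave open whether the factor $\Lambda$ in Theorem \ref{thm:cold} is needed, and whether the lower bounds, which use large action sets, persist with two actions per agent.

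\appendices

\section{PROOF OF LEMMA \ref{lem:sampling}}\label{app:sampling}

We use the martingale argument of \cite{GO}. Write $L=L_{(t)}$. We may assume $\underline{p}L/2\geq4T/\zeta$, since otherwise the claimed bound exceeds $1$. Condition on the history up to the last actions of episode $t-1$, which fixes $Q_{(t)}$. The number of visits to $s$ in episode $t$ dominates a binomial variable with parameters $L$ and $\underline{p}$. Hence, it is below $\underline{p}L/2$ with probability at most $e^{-\underline{p}L/8}$.

The profiles played at $s$ form an initial segment of a Markov chain $a_1,a_2,\ldots$ with kernel $\hP$, which we may draw in advance. By \eqref{eq:crude}, every $\lceil\log(2n)/\omega\rceil$ steps contract total variation distances by the factor $1-e^{-n\beta}/2$. For fixed $b$, the function $u:=\sum_{l\geq0}(\hP^l(\cdot,b)-\hmu(b))$ thus satisfies $\|u\|\leq T$, and
\[
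\sum_{l=1}^k\big(\ind{a_l=b}-\hmu(b)\big)=u(a_1)-u(a_{k+1})+\sum_{l=1}^k\Big(u(a_{l+1})-\sum\nolimits_a\hP(a_l,a)u(a)\Big).
\]
The last sum is a martingale with increments bounded by $2T$. For $k\geq4T/\zeta$, Azuma's inequality shows that the left-hand side exceeds $k\zeta$ in absolute value with probability at most $2e^{-k\zeta^2/(32T^2)}$. A union bound over $s$, $b$, and $\underline{p}L/2\leq k\leq L$ completes the proof.

\section{PROOF OF LEMMA \ref{lem:poisson}}\label{app:poisson}

The lemma is a discrete relative of Stampacchia's sup-norm estimate for elliptic equations \cite{Stampacchia}. We combine Herbst's argument \cite{BLM} and the comparison of entropies in \cite{HS} with a maximum principle over sets of frozen agents. For a positive function $u$ under a product measure, let $\Ent(u):=\E(u\log u)-\E u\log\E u$, and define $\Ent_i$ likewise with $\E_i$. We use the sub-additivity of entropy and Pinsker's inequality \cite[Ch. 4]{BLM}:
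\[
\Ent(u)\leq\sum\nolimits_i\E\Ent_i(u),\qquad\E_i|u-\E_iu|\leq\sqrt{2\,\E_iu\,\Ent_i(u)}.
\]

By scaling, we may take $\delta=1$. By symmetry in the sign of $h$, it suffices to bound $h(\bar a)-\E h$ from above for a fixed $\bar a\in A$. For $U\subseteq[n]$, let $\langle\cdot\rangle_U$ be the uniform average over the profiles with $a^i=\bar a^i$ for all $i\in U$. Set $b:=2\beta+2$ and, for $\lambda>0$,
\[
Z_U:=\langle e^{\lambda h}\rangle_U,\qquad\Theta(U,\lambda):=\frac{\log Z_U-b|U|}\lambda-7n\log(1+\lambda).
\]
We claim that $\Theta\leq\E h$ everywhere. The choice $U=[n]$ and $\lambda=b$ then gives $h(\bar a)-\E h\leq n+7n\Lambda\leq8n\Lambda$, as required.

Suppose that the claim fails. As $\lambda\to\infty$, we have $\Theta\to-\infty$. As $\lambda\to0$, we have $\Theta(\emptyset,\lambda)\to\E h$ and $\Theta(U,\lambda)\to-\infty$ for $U\neq\emptyset$. Hence, $\Theta$ attains its maximum at some $(U,\lambda)$ with $0<\lambda<\infty$. Let $u:=e^{\lambda h}$, and let $\Ent_U$ denote entropy under $\langle\cdot\rangle_U$. Optimality in $U$ and in $\lambda$ gives, respectively,
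\begin{equation}\label{eq:optimal}
Z_{U\setminus\{i\}}\leq e^{-b}Z_U\quad\forall i\in U,\qquad\qquad\frac{\Ent_U(u)}{Z_U}+b|U|=\frac{7n\lambda^2}{1+\lambda}.
\end{equation}

Let $u_i:=e^{\lambda K_ih}$. It does not depend on $a^i$, and $u_i\leq K_iu$ by Jensen's inequality. Multiplying the equation for $h$ by $\lambda u$ and averaging, we get
\begin{equation}\label{eq:tested}
\sum\nolimits_i\langle wu\log(u/u_i)\rangle_U=\lambda\sum\nolimits_i\langle F_iu\rangle_U .
\end{equation}
Define $e_i:=\langle\Ent_i(u)\rangle_U/Z_U$ for $i\notin U$, and $e_i:=b/2$ for $i\in U$. We show that every $i$ satisfies
\begin{equation}\label{eq:each}
\langle wu\log(u/u_i)\rangle_U\geq e_iZ_U,\qquad\langle F_iu\rangle_U\leq Z_U\min\{1,\sqrt{2e_i}\}.
\end{equation}
The bound $\langle F_iu\rangle_U\leq Z_U$ is immediate from $\|F_i\|\leq1$. For the rest, we consider two cases.
\begin{itemize}
\item Let $i\notin U$. We have $\E_i(w(u-u_i))=(\E_iw)(K_iu-u_i)\geq0$, $w\geq1$, and $u\log(u/u_i)-u+u_i\geq0$. Therefore,
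\[
\E_i\Big(wu\log\frac u{u_i}\Big)\geq\E_i\Big(w\Big(u\log\frac u{u_i}-u+u_i\Big)\Big)\geq\E_i\Big(u\log\frac u{u_i}-u+u_i\Big)\geq\Ent_i(u),
\]
where the last step holds because the preceding expression is minimized at $u_i=\E_iu$. Since $\E_iF_i=0$, we also have $\E_i(F_iu)\leq\E_i|u-\E_iu|$. Pinsker's inequality and the Cauchy--Schwarz inequality now give \eqref{eq:each}.
\item Let $i\in U$. Since $e_i\geq1$, only the first inequality needs proof. By $u_i\leq K_iu\leq e^\beta\E_iu$ and \eqref{eq:optimal}, we have $\langle u_i\rangle_U\leq e^\beta Z_{U\setminus\{i\}}\leq e^{\beta-b}Z_U$. Since $u\log(u/u_i)+u_i\geq0$ and $1\leq w\leq e^\beta$, we have $wu\log(u/u_i)\geq u\log(u/u_i)-e^\beta u_i$. The log-sum inequality then yields
\[
\langle wu\log(u/u_i)\rangle_U\geq Z_U\log\frac{Z_U}{\langle u_i\rangle_U}-e^\beta\langle u_i\rangle_U\geq(b-\beta-e^{-2})Z_U\geq\frac b2Z_U .
\]
\end{itemize}

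Let $Y:=\sum_ie_i$. By \eqref{eq:tested} and \eqref{eq:each}, $Y\leq\lambda\min\{n,\sqrt{2nY}\}$, and so $Y\leq n\min\{\lambda,2\lambda^2\}$. Finally, sub-additivity over the agents outside $U$ gives
\[
\frac{\Ent_U(u)}{Z_U}+b|U|\leq2Y\leq2n\min\{\lambda,2\lambda^2\}\leq\frac{6n\lambda^2}{1+\lambda}.
\]
This contradicts \eqref{eq:optimal} and completes the proof.

\end{document}
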